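# What Pre-training Cannot See: Minimax Regret of Factor Augmented Fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chai, Fan, Gao and Yin (2026) study fine-tuning when the target regression is a smooth function of latent factors, a few covariates and the source function. Their risk bound contains a term $1/\rho$, where $\rho$ is the factor strength, and they show that it cannot be removed. That lower bound reflects Bayes error, which every predictor pays. We subtract the Bayes error and determine the minimax regret, up to logarithmic factors. The setting is a Gaussian factor model with unknown loadings, an $\alpha$-smooth source function of the factors, and a $\beta$-smooth residual function. With equal factor strengths, the factor term improves from $\rho^{-1}$ to $\rho^{-2\alpha}$, and no polynomial amount of source data lowers it further. This plateau comes from oscillations that are invisible in the source regression but become visible through a nonlinear residual function. It falls to $\rho^{-(k+1)\alpha}$ with $k$ labels per source example, and it disappears when the source noise is independent of the covariates. Before the plateau, the source learning curve switches to an exponent equal to the ratio of the two factor strengths, capped at one.

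## 1 Introduction

Fine-tuning rests on the premise that a large source sample can pay for the complicated part of a target regression. Chai, Fan, Gao and Yin (2026), hereafter CFGY, make this precise for covariates driven by latent factors. In their source-model-augmented residual tuning (SMART) framework, the source function is one input of a simpler residual function. They bound the risk by a source term, a residual term and a factor term, and they prove a corresponding lower bound.

Their risk compares a predictor with a regression function of the *latent* factors. Even a learner who knows the whole distribution has risk of order $1/\rho$. Once the estimation error falls below this level, their bounds no longer distinguish between learners or show whether source data help. This paper determines what can be learned below that level.

The answer depends on how two ingredients of SMART interact. Uncertainty about the factors blurs the source function, so source labels reveal almost nothing about its fine oscillations. In the target domain, a nonlinear function acts *before* the blur. It converts fine oscillations into a slowly varying signal, which survives. The target can therefore depend on features that pre-training cannot see, even when both domains have the same covariate distribution.

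### 1.1 Problem Formulation

**Factor model and regression functions.** We observe $n_P$ source examples and $n_Q$ target examples, all independent. In domain $*\in\{P,Q\}$ the covariate is $x=B_*f+u\in\mathbb R^p$, with latent $f\in\mathbb R^r$. The labels satisfy

$$
\mathbb E[y^P\mid f,u]=g(f),\qquad \mathbb E[y^Q\mid f,u]=h\big(f,u_J,g(f)\big). \tag{1}
$$

The source function $g$ is $\alpha$-smooth, the residual function $h$ is $\beta$-smooth, and $J$ is an unknown set of $d\ge0$ coordinates. The factor strength $\rho_*$ is the order of the eigenvalues of $I+B_*^\top B_*$. Pervasive factors have $\rho_*\asymp p$.

**Risk and regret.** CFGY use the target risk $\mathcal E(m)=\mathbb E|m(x)-h(f,u_J,g(f))|^2$. With $m^\star(x)=\mathbb E[y^Q\mid x]$, it decomposes as

$$
\mathcal E(m)=\mathcal E(m^\star)+\mathrm{Reg}(m),\qquad \mathrm{Reg}(m)=\mathbb E|m(x)-m^\star(x)|^2 . \tag{2}
$$

The regret $\mathrm{Reg}(m)$ is the excess prediction error over the best predictor based on $x$. Read for (1), and ignoring logarithms, the bound in their Theorem 3 is at best

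$$
(n_P+n_Q)^{-\frac{2\alpha}{2\alpha+r}}+n_Q^{-\frac{2\beta}{2\beta+r+d+1}}+\rho_P^{-1}+\rho_Q^{-1}. \tag{3}
$$

### 1.2 Preview of Main Results

For a smoothness $\tau$ and an integer $d'\ge0$, define

$$
\phi^*_{\tau,d'}(n)=\min\Big\{n^{-\frac{2\tau}{2\tau+r+d'}},\ \big(\rho_*^{r/2}/n\big)^{\frac{2\tau}{2\tau+d'}}\Big\}.
$$

The first entry is the minimum exactly when $n\le\rho_*^{\tau+(r+d')/2}$. Put $n_0=\rho_P^{\alpha+r/2}$ and $\theta=\min\{1,\rho_P/\rho_Q\}$, and let

$$
S(n)=\begin{cases}n^{-2\alpha/(2\alpha+r)},&n\le n_0,\\ \rho_P^{-\alpha}(n_0/n)^{\theta},&n>n_0.\end{cases}
$$

Suppose each source example carries $k$ labels. The sampling model of CFGY is $k=1$. For Gaussian $(f,u)$ and $\rho_P\lesssim\rho_Q$, we prove that the minimax regret is, up to logarithms,

$$
\boxed{\ \mathfrak R_k=\phi^Q_{\beta,d}(n_Q)+\min\Big\{\phi^Q_{\alpha,0}(n_Q),\ S(n_P)+\rho_Q^{-(k+1)\alpha}\Big\}.\ } \tag{4}
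$$

The first term is the cost of learning $h$. The minimum compares learning $g$ from the target with learning it from the source. The source route has three phases:

1. The error first decays at the usual nonparametric rate.
2. It then decays as $n_P^{-\theta}$. Halving the source factor strength, starting from equality, changes $n_P^{-1}$ into $n_P^{-1/2}$.
3. It stops at the plateau $\rho_Q^{-(k+1)\alpha}$. More labels per example lower the plateau polynomially. More examples affect only logarithmic factors.

For example, take $r=4$, $d=0$, $\alpha=1$, $\beta=6$, $\rho_P=\rho_Q=\rho$ and $n_Q=\rho^4$.

| Guarantee | Regret, up to logarithms |
|---|---|
| Bound (3) | $\rho^{-1}$ |
| Optimal, without source data | $\rho^{-2}$ |
| Optimal, with any polynomial number of singly labeled source examples | $\rho^{-2}$ |
| Optimal, with $\rho^5$ doubly labeled source examples | $\rho^{-3}$ |
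| Optimal, with $g$ known | $\rho^{-3}$ |

Here $h$ is much simpler than $g$, and knowing $g$ would help. Yet singly labeled source data give no polynomial gain.

### 1.3 Related Works

**Fine-tuning and factor models.** The closest works are CFGY and Fan and Gu (2024), whose bounds stop at the factor error. Transfer through a transformation of the source function was studied by Du et al. (2017). Later nonparametric theory includes Cai and Pu (2024), Li and Zhang (2026), Zhou (2026), and Kwon and Ham (2026). Xiang, Zhou and Yang (2026) consider known linear operators linking the domains. To our knowledge, neither the rate (4) nor its plateau has appeared before.

**Measurement error.** Given $x$, the factor has a Berkson error structure (Delaigle, Hall and Qiu, 2006). Carroll, Delaigle and Hall (2009) study prediction when training and test covariates have different error laws. Our problem is of that type when $h$ is the known identity map. Exponents that depend on a ratio of scales are familiar in supersmooth deconvolution (Lacour, 2006). The small entropy of Gaussian convolutions is also classical (Ghosal and van der Vaart, 2001). The new issue here is the unknown nonlinearity between the source function and the blur.

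**Moments and repeated labels.** The fact that $k$ binary labels reveal $k$ moments of a latent success probability underlies Tian, Kong and Valiant (2017) and the higher-order calibration of Ahdritz et al. (2025). Lower bounds by moment matching go back to Lepski, Nemirovski and Spokoiny (1999). We match conditional moments simultaneously at every $x$, using smooth functions built from two interfering frequencies. Our covering of the graph of $g$ is an intrinsic-dimension argument, as in Nakada and Imaizumi (2020).

### 1.4 Notation and preliminaries

Let $\Lambda=1+\log(n_P+n_Q+p)$. Constants depend only on $r,d,\alpha,\beta,k$ and the constant $c_0$ below. We write $a\lessapprox b$ if $a\le C\Lambda^Cb$, and $a\approx b$ if this holds in both directions. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a random variable.

For $\tau\ge1$ and $\ell=\lceil\tau\rceil-1$, the norm $\|G\|_{C^\tau}$ is the maximum of the suprema of $G,DG,\dots,D^\ell G$ and the $(\tau-\ell)$-Hölder constant of $D^\ell G$. We use operator norms, so the unit ball $\mathcal C^\tau$ is rotation invariant.

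## 2 Model

### 2.1 Factor augmented nonparametric model

Fix $c_0\ge2$. Throughout, $p\ge2(r+d)$, both strengths lie in $[c_0\Lambda,p]$, and $\rho_P\le c_0\rho_Q$.

**Assumption 1 (Covariates).** The vectors $f\sim N(0,I_r)$ and $u\sim N(0,I_p)$ are independent. The loadings are unknown, with entries bounded by $c_0$. The eigenvalues of $I+B_P^\top B_P$ lie in $[\rho_P,c_0\rho_P]$, and those of $I+B_Q^\top B_Q$ lie in $[\rho_Q/c_0,\rho_Q]$. Each domain supplies $N_*\gtrsim n_*p/\rho_*$ further unlabeled covariate vectors.

For pervasive factors, half of each labeled sample can serve as the unlabeled data. We do not assume a bounded density ratio. In this model, that assumption of CFGY would force $\rho_P\asymp\rho_Q$.

**Assumption 2 (Responses).** Model (1) holds with $g\in\mathcal C^\alpha$, $h\in\mathcal C^\beta$ and $\alpha,\beta\ge1$. Every noise variable satisfies $\mathbb P(|\epsilon|>t\mid f,u)\le2e^{-t^2/2}$.

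We evaluate $g$ at the latent factor, as CFGY do in their lower-bound proof and simulations. A footnote of theirs instead evaluates it at a least-squares estimate of the factor. We do not study that variant.

### 2.2 Source labels

We consider the following label models.

- **$(\mathrm L_k)$, for finite $k$.** Each source example has $k$ labels, independent given $(f,u)$. The noise law may depend on $(f,u)$, as it does for binary labels.
- **$(\mathrm L_\infty)$.** Each source example has one label. Its noise has an unknown law and is independent of $(f,u)$. In this case the plateau term in (4) is read as zero.

The upper bound of CFGY allows $(\mathrm L_1)$, while their lower bound uses a special case of $(\mathrm L_\infty)$. By (4), these two models can have polynomially different regret.

### 2.3 Source model transferability

Put $\Sigma_*=(I+B_*^\top B_*)^{-1}$ and $z=\Sigma_*B_*^\top x$. Then

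$$
f=z+\Sigma_*^{1/2}\xi,\qquad \xi\sim N(0,I_r)\text{ independent of }x. \tag{5}
$$

Define the blur $K_*G(x)=\mathbb E[G(f)\mid x]$ in domain $*$. If $G$ also depends on coordinates of $x$, these are held fixed. The function $\tilde h(f,t,s)=h(f,t-(B_Q)_Jf,s)$ satisfies $\|\tilde h\|_{C^\beta}\le C_1$ for a constant $C_1$, and $m^\star=K_Q[\tilde h(\cdot,x_J,g)]$.

The next result identifies what the target needs to know about $g$.

**Proposition 1 (Conditional moments suffice).** *Fix an integer $k'\ge1$. For all $g,g'\in\mathcal C^\alpha$,*

$$
\big\|K_Q[\tilde h(\cdot,x_J,g')-\tilde h(\cdot,x_J,g)]\big\|^2\lessapprox\sum_{j=1}^{k'}\|K_Q(g'^j-g^j)\|^2+\rho_Q^{-(k'+1)\alpha}+\rho_Q^{-\beta}+e^{-\Lambda}.
$$

## 3 Methodology

We pre-train a function of the latent factor by fitting its conditional moments. We then freeze it and fit the residual function inside the conditional expectation.

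### 3.1 Estimating the conditional law of the factors

Let $\hat\Gamma_*$ be the second-moment matrix of the unlabeled sample. Choose $\hat B_*\in\mathbb R^{p\times r}$ to minimize $\|\hat\Gamma_*-I-BB^\top\|_{\rm op}$. Substituting $\hat B_*$ in (5) defines $\hat z$, $\hat\Sigma_*$ and $\hat K_*$.

Every candidate predictor below is a function of $\hat z$, or of $(\hat z,x_{J'})$ for some $J'$ of size $d$. Let $R=C\sqrt\Lambda$ with $C$ large. An *$\varepsilon$-net* is a smallest subset of a class that approximates every member within $\varepsilon$, uniformly on the ball of radius $R$ in these arguments. Nets are formed separately for each $J'$ and then united. All labels are clipped at $\pm R$.

### 3.2 Pre-training on conditional moments

Let $k_1=\lceil\beta/\alpha\rceil$, $k_0=\min\{k,k_1\}$ and $\varepsilon_*^2=\phi^*_{\alpha,0}(n_*)$. Let $\mathcal N_*\subset\mathcal C^\alpha$ index an $\varepsilon_*$-net of the vector functions $(\hat K_*g'^j)_{j\le k_1}$, $g'\in\mathcal C^\alpha$.

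We need statistics $T_j$ with $\mathbb E[T_j\mid f,u]=g(f)^j$. Under $(\mathrm L_k)$, take the product of the first $j$ labels. Under $(\mathrm L_\infty)$, with noise moments $\mu_j$, take

$$
T_0=1,\qquad T_j=y^j-\sum_{i<j}\binom ji\mu_{j-i}T_i .
$$

The pre-trained function is

$$
\hat g=\arg\min_{g'\in\mathcal N_P}\sum_{i=1}^{n_P}\sum_{j=1}^{k_0}\big(T_{ij}-\hat K_P[g'^j](x_i)\big)^2. \tag{6}
$$

Under $(\mathrm L_k)$, set $\mathcal D_P=\{\hat g\}$. Under $(\mathrm L_\infty)$, the unknown vector $(\mu_j)_{j\le k_0}$ lies in a fixed cube. We solve (6) at every point of a grid of mesh $e^{-2\Lambda}$ in that cube and collect the solutions in $\mathcal D_P$. In both cases $\log|\mathcal D_P|\lesssim\Lambda$.

### 3.3 Fine-tuning

Given a finite dictionary $\mathcal D\subset\mathcal C^\alpha$, let $\hat m_{\mathcal D}$ be the target least-squares estimator over an $n_Q^{-\beta/(2\beta+r+d)}$-net of

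$$
\Big\{\hat K_Q[h'(\cdot,x_{J'},g'\circ O)]:\ g'\in\mathcal D,\ O\text{ orthogonal},\ |J'|=d,\ \|h'\|_{C^\beta}\le C_1\Big\}. \tag{7}
$$

The matrix $O$ aligns the factor coordinates of the two domains. Taking $\mathcal D=\mathcal D_P$ uses the source, while taking $\mathcal D=\mathcal N_Q$ ignores it.

For very large $n_Q$ we use a direct estimator $\hat m_{\rm dir}$. It is the least-squares estimator over a $\phi^Q_{\beta,d}(n_Q)^{1/2}$-net of all $\hat K_QG$, where $G=G(f,x_{J'})$ satisfies $\sup_f\|G(f,\cdot)\|_{C^\beta}\le C_1$. When $d=0$, this condition means $|G|\le C_1$.

## 4 Theory for factor transfer

From now on, Assumptions 1 and 2 hold, together with $(\mathrm L_k)$ for some $1\le k\le\infty$.

**Theorem 1 (Transfer of conditional moments).** *With probability at least $1-Ce^{-\Lambda}$, there are $\hat g\in\mathcal D_P$ and an orthogonal matrix $O$ such that*

$$
\sum_{j=1}^{k_0}\big\|K_Q\big((\hat g\circ O)^j-g^j\big)\big\|^2\lessapprox S(n_P).
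$$

When $\theta<1$, the target resolves frequencies that the source attenuates more strongly. Recovering them is a partial deconvolution, which produces the exponent $\theta$.

## 5 Theory for regression fine-tuning

### 5.1 Oracle-type upper bound

**Theorem 2.** *Fix an integer $k'\ge1$, and let $\mathcal D$ be independent of the labeled target sample. With probability at least $1-Ce^{-\Lambda}$,*

$$
\begin{aligned}
\mathrm{Reg}(\hat m_{\mathcal D})\lessapprox{}& n_Q^{-\frac{2\beta}{2\beta+r+d}}+\frac{\log|\mathcal D|}{n_Q}+\rho_Q^{-\beta}+\rho_Q^{-(k'+1)\alpha}\\
&+\min_{g'\in\mathcal D,\,O}\sum_{j=1}^{k'}\big\|K_Q\big((g'\circ O)^j-g^j\big)\big\|^2.
\end{aligned}
$$

### 5.2 Optimal bounds for Hölder classes

**Theorem 3.** *One of $\hat m_{\mathcal D_P}$, $\hat m_{\mathcal N_Q}$ and $\hat m_{\rm dir}$, chosen using only the sample sizes and class parameters, satisfies $\mathbb E\,\mathrm{Reg}(\hat m)\lessapprox\mathfrak R_k$ uniformly over the model.*

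The factor term also improves when the source function involves idiosyncratic components.

**Proposition 2.** *Suppose $B_P=B_Q$ is known and $\rho_P=\rho_Q=\rho$. Allow $g=g(f,u_{J^P})\in\mathcal C^\alpha$, with $J^P$ unknown and of fixed size $d_P$. Then some estimator satisfies*

$$
\mathbb E\,\mathrm{Reg}(\hat m)\lessapprox\phi^P_{\alpha,d_P}(n_P)+n_Q^{-\frac{2\beta}{2\beta+r+d+1}}+\rho^{-\min\{(k+1)\alpha,\ \beta\}}.
$$

### 5.3 Minimax optimal lower bound

**Theorem 4.** *For every $1\le k\le\infty$,*

$$
\inf_{\hat m}\sup\mathbb E\,\mathrm{Reg}(\hat m)\gtrapprox\mathfrak R_k,
$$

*where the supremum is over the model. This holds even if the loadings and $J$ are known and the target noise is standard Gaussian. The source labels may be taken binary for finite $k$, and with standard Gaussian noise for $k=\infty$.*

Theorems 3 and 4 establish (4). The term $\min\{\rho_Q^{-(k+1)\alpha},\rho_Q^{r/2}/n_Q\}$ exceeds the cost of learning $h$ by a power of $\rho_Q$, for some $n_Q$, exactly when

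$$
\frac{\beta}{r+d}>(k+1)\frac{\alpha}{r}.
$$

Indeed, the ratio of the two is largest at $n_Q=\rho_Q^{(k+1)\alpha+r/2}$, and comparing exponents there gives the condition. Thus the plateau matters when the residual function is much simpler than the source function, which is where fine-tuning promises the most.

We also obtain the sharp rate for the risk used by CFGY.

**Corollary 1.** *For every $k$,*

$$
\inf_{\hat m}\sup\mathbb E\,\mathcal E(\hat m)\approx(n_P+n_Q)^{-\frac{2\alpha}{2\alpha+r}}+n_Q^{-\frac{2\beta}{2\beta+r+d}}+\min\Big\{\rho_P^{-\alpha},n_Q^{-\frac{2\alpha}{2\alpha+r}}\Big\}+\rho_Q^{-1}.
$$

Compared with (3), the source factor error falls from $\rho_P^{-1}$ to at most $\rho_P^{-\alpha}$, and the source feature costs no extra dimension. This is consistent with the lower bound of CFGY, which assumes equal covariate laws and restricts the dimension of the hardest component of $h$.

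Ordinary least-squares pre-training estimates $K_Pg=\mathbb E[y^P\mid x]$. Accuracy for this function alone cannot guarantee optimal fine-tuning.

**Corollary 2.** *Fix $A_0\ge1$. Suppose the source sample is replaced by an arbitrary function $\hat s$ with $\sup_x|\hat s(x)-K_Pg(x)|\le e^{-A_0\Lambda}$. Then, even with Gaussian noise, every learner has worst-case regret $\gtrapprox\min\{\rho_Q^{-2\alpha},\rho_Q^{r/2}/n_Q\}$.*

In the example of Section 1.2 with Gaussian noise, such a learner has regret at least $\rho^{-2}$, while the raw source sample allows $\rho^{-3}$.

**Scope.** The upper bounds use Gaussian covariates and known class parameters, and the estimators are not computationally efficient. The lower bound also holds for bounded covariates (Remark 1). Logarithmic factors, including those in $p$, are not optimized. The new phases require samples larger than the factor strength, so they occur with $p\gg n_Q$ only for weak factors. We do not determine the full rate for $\rho_P\gg\rho_Q$, for $J^P\ne\emptyset$, or for general hierarchical compositions.

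# Appendix

**Overview of Appendix.** Appendix A states four technical lemmas and proves Theorem 1. Appendix B proves the fine-tuning bounds and their consequences. Appendix C proves the technical lemmas. We write $\sigma_*=\rho_*^{-1/2}$.

## A Proofs for factor transfer

### A.1 Technical lemmas

**Lemma 1 (Loadings).** *Let $n_*\ge C\Lambda$. With probability at least $1-e^{-\Lambda}$, the eigenvalues of $\hat\Sigma_*$ are of order $1/\rho_*$, the covariance of $\hat z$ is bounded, and there is an orthogonal $O_*$ such that*

$$
\|\hat K_*[G\circ O_*]-K_*G\|^2\lesssim\Lambda/n_*
$$

*for every $G$ that is $O(1)$-Lipschitz in $f$. The rotation acts only on $f$.*

On this event, $(\hat z,x_{J'})$ is Gaussian with bounded covariance. Hence an $\varepsilon$-net of a bounded class is also an $(\varepsilon+Ce^{-\Lambda})$-net in $L^2$.

**Lemma 2 (Entropy).** *Work on the event of Lemma 1, and let $e^{-\Lambda}\le\varepsilon\le1$. Consider a class of blurs $\hat K_*G$, with $G=G(f,t)$ and $t\in\mathbb R^{d'}$. The logarithm of the size of its $\varepsilon$-net is*

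- *(a) $\lessapprox\rho_*^{r/2}\varepsilon^{-d'/\tau}$ for the class $\sup_f\|G(f,\cdot)\|_{C^\tau}\le C$;*
- *(b) $\lessapprox\varepsilon^{-(r+d')/\tau}$ for the class $G=h'(f,t,g'(Of))$, where $g'\in\mathcal C^\alpha$ is fixed, $O$ is orthogonal and $\|h'\|_{C^\tau}\le C$.*

Part (b) includes the class $\|G\|_{C^\tau}\le C$. Applying both parts to each power $g'^j$ gives

$$
\log|\mathcal N_*|\lessapprox\min\{\varepsilon_*^{-r/\alpha},\rho_*^{r/2}\}\le n_*\varepsilon_*^2. \tag{8}
$$

**Lemma 3 (Least squares).** *Let a response vector $T$ and all members of a finite class $\mathcal N$ be bounded by $b$, and put $\bar T(x)=\mathbb E[T\mid x]$. With probability at least $1-e^{-\Lambda}$, the least-squares estimator from $n$ observations satisfies*

$$
\|\hat m-\bar T\|^2\le3\min_{m\in\mathcal N}\|m-\bar T\|^2+Cb^2(\log|\mathcal N|+\Lambda)/n.
$$

In our applications $b\lessapprox1$. By Assumption 2, clipping changes the conditional mean of each response statistic by $O(e^{-\Lambda})$.

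Fix a sufficiently large integer $b_0\ge\alpha$. Under the law of $f$ given $x$ in domain $*$, project $G$ onto the polynomials of degree at most $b_0$. Let $M_*G(x)$ be the conditional $L^2$ norm of this projection.

**Lemma 4 (Gaussian blur).** *Let $G$ be a bounded function of $f$.*

- *(a) $\|M_*G\|^2\lessapprox\|K_*G\|^2+e^{-\Lambda}\|G\|^2$.*
- *(b) If $\|G\|_{C^\alpha}\le C$, then $\mathbb E[|G(f)|^q\mid x]^{1/q}\lesssim\sigma_*^\alpha+M_*G(x)$ for every fixed $q\ge1$.*
- *(c) With $\theta'=\theta-1/\rho_Q$, we have $\|K_QG\|\le\|G\|^{1-\theta'}\|K_PG\|^{\theta'}$.*

### A.2 Proof of Theorem 1

If $n_P<C\Lambda$, the claim is trivial because $S(n_P)\ge1/n_P$. Otherwise, work on the event of Lemma 1. Under $(\mathrm L_\infty)$, consider the grid point nearest to the true noise moments. Using it changes each conditional mean of $T_j$ by $O(e^{-\Lambda})$.

Apply Lemma 3 to (6), comparing with the net element that approximates $g\circ O_P$. By (8) and Lemma 1,

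$$
\sum_{j\le k_0}\|\hat K_P\hat g^j-K_Pg^j\|^2\lessapprox\varepsilon_P^2.
$$

Put $G_j=(\hat g\circ O_P^\top)^j-g^j$. Then $\|G_j\|_{C^\alpha}\le C$, and Lemma 1 gives $\|K_PG_j\|^2\lessapprox\varepsilon_P^2$. By Lemma 4(a) and (b),

$$
\|G_j\|^2\lessapprox\rho_P^{-\alpha}+\varepsilon_P^2 .
$$

If $n_P\le n_0$, then $\varepsilon_P^2=S(n_P)\ge\rho_P^{-\alpha}$, and $\|K_QG_j\|\le\|G_j\|$ gives the claim. If $n_P>n_0$, then $\varepsilon_P^2=\rho_P^{-\alpha}n_0/n_P$, and Lemma 4(c) gives

$$
\|K_QG_j\|^2\lessapprox\rho_P^{-\alpha}(n_0/n_P)^{\theta'}\le S(n_P)\,n_P^{1/\rho_Q}\le eS(n_P).\qquad\square
$$

## B Proofs for the fine-tuning estimator

### B.1 Proof of Proposition 1

Fix $x$, suppress $x_J$, and write $v=f-z$, $\sigma=\sigma_Q$ and $\Delta=g'-g$. Let $\pi(v)$ be the Taylor polynomial of $g$ at $z$, of degree $\lceil\alpha\rceil-1$. Let $H(v,s)$ be the Taylor polynomial of $\tilde h$ at $(z,g(z))$, of degree $\lceil\beta\rceil-1$. Re-expand it as

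$$
H(v,s)=\sum_j c_j(v)\,(s-\pi(v))^j,
$$

and let $H_0$ be the sum over $j\le k'$. The polynomials $c_j$ have bounded degrees and coefficients, uniformly in $x$.

For $s\in\{g(f),g'(f)\}$,

$$
|s-g(z)|\le|\Delta(f)|+|v|,\qquad |s-\pi(v)|\le|\Delta(f)|+C|v|^\alpha .
$$

Bounding the Taylor remainder and the discarded terms therefore gives

$$
|\tilde h(f,s)-H_0(v,s)|\lesssim(1+|v|)^C\Big(|v|^\beta+|v|^{(k'+1)\alpha}+|\Delta(f)|^\beta+|\Delta(f)|^{k'+1}\Big).
$$

Take conditional expectations, and use Cauchy–Schwarz and Lemma 4(b). Since $M_Q\Delta\le2$ and $\alpha,\beta\ge1$, the result is at most a constant times $\sigma^\beta+\sigma^{(k'+1)\alpha}+M_Q\Delta(x)$.

The polynomial $H_0$ has degree at most $k'$ in $s$. Hence

$$
H_0(v,g'(f))-H_0(v,g(f))=\sum_{j=1}^{k'}d_j(v)\,(g'^j-g^j)(f),
$$

where the $d_j$ are polynomials with bounded degrees and coefficients. Choose $b_0$ at least as large as these degrees. By Cauchy–Schwarz, the conditional mean of the $j$th summand is $O(M_Q(g'^j-g^j)(x))$. Thus

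$$
\big|K_Q[\tilde h(\cdot,g')-\tilde h(\cdot,g)](x)\big|\lesssim\sum_{j\le k'}M_Q(g'^j-g^j)(x)+\sigma^{(k'+1)\alpha}+\sigma^\beta. \tag{9}
$$

Square, integrate, and apply Lemma 4(a). $\square$

### B.2 Proofs of Theorems 2 and 3

Both claims are trivial if $n_Q<C\Lambda$. Otherwise, work on the event of Lemma 1.

**Theorem 2.** By Lemma 2(b), the logarithm of the size of the net of (7) is

$$
\lessapprox n_Q^{(r+d)/(2\beta+r+d)}+\log|\mathcal D|+d\log p.
$$

For each $g'\in\mathcal D$ and each $O$, Lemma 1 and rotation invariance show that (7) contains a function within $C\sqrt{\Lambda/n_Q}$ of $K_Q[\tilde h(\cdot,x_J,g'\circ O)]$. Lemma 3 and Proposition 1 give the claim. $\square$

**Theorem 3.** Suppose $n_Q>\rho_Q^{\beta+(r+d)/2}$, and put $\varepsilon^2=\phi^Q_{\beta,d}(n_Q)$. Then $\rho_Q^{r/2}\varepsilon^{-d/\beta}=n_Q\varepsilon^2$. Lemmas 1, 2(a) and 3 give $\mathrm{Reg}(\hat m_{\rm dir})\lessapprox\varepsilon^2\le\mathfrak R_k$.

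Otherwise, $\phi^Q_{\beta,d}(n_Q)=n_Q^{-2\beta/(2\beta+r+d)}\ge\rho_Q^{-\beta}\ge\rho_Q^{-(k_1+1)\alpha}$. Theorems 1 and 2, with $k'=k_0$, give

$$
\mathrm{Reg}(\hat m_{\mathcal D_P})\lessapprox\phi^Q_{\beta,d}(n_Q)+S(n_P)+\rho_Q^{-(k+1)\alpha}.
$$

For $\mathcal D=\mathcal N_Q$ and $k'=k_1$, the minimum in Theorem 2 is $\lessapprox\varepsilon_Q^2$ by Lemma 1 and the definition of the net. Together with (8), this gives

$$
\mathrm{Reg}(\hat m_{\mathcal N_Q})\lessapprox\phi^Q_{\beta,d}(n_Q)+\phi^Q_{\alpha,0}(n_Q).
$$

Choose the estimator with the smaller bound. All estimators are bounded, so the exceptional events add $O(e^{-\Lambda})=O(1/n_Q)$ to the expectation. $\square$

### B.3 Proof of Proposition 2

The claim is trivial for bounded $\rho$, so let $\rho$ be large. Write $g$ as a function of $(f,x_{J^P})$. Its $C^\alpha$ norm remains bounded. Run (6) with the true blur $K$, over a $\phi^P_{\alpha,d_P}(n_P)^{1/2}$-net of such functions, with all possible supports and with values in $[-1,1]$. Lemmas 2 and 3 give a dictionary element $g'$ with

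$$
\sum_{j\le k_0}\|K(g'^j-g^j)\|^2\lessapprox\phi^P_{\alpha,d_P}(n_P).
$$

Inequality (9) still holds, because its proof fixes $x$. Let $W$ be the union of the supports of $g$ and $g'$. Given $x_W$, the factor is Gaussian with covariance $\Gamma_W=(I+B_W^\top B_W)^{-1}\asymp I$, and (5) still holds. After centering and whitening $f$, the blur covariance is $\Gamma_W^{-1/2}\Sigma\Gamma_W^{-1/2}\preceq I/2$. This is all that the proof of Lemma 4(a) requires. Applying that lemma conditionally on $x_W$ yields Proposition 1 for $g$ and $g'$.

Finally, fine-tune over a net for $h'$ in all its $r+d+1$ arguments. Its logarithmic size is $\lessapprox\varepsilon^{-(r+d+1)/\beta}$. Lemma 3, with $\varepsilon=n_Q^{-\beta/(2\beta+r+d+1)}$, completes the proof. $\square$

### B.4 Proof of Theorem 4

Fix $J$ and take $B_*=\sqrt{\rho_*-1}\,V$. Here $V$ has zero rows on $J$, and its columns are orthonormal discrete cosine vectors on the other coordinates. The entries of $B_*$ are at most $\sqrt{2p/(p-d)}\le2$. Given $x$, we have $f\sim N(z,\sigma_*^2I)$ and $u_J=x_J$. The density of $(z,x_J)$ is bounded below on every fixed bounded set.

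We use the following consequence of the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2).

> **Testing principle.** Consider models indexed by $\omega\in\{0,1\}^D$, with $D\ge32$ and Bayes predictors $m_\omega$. Suppose $\|m_\omega-m_{\omega'}\|^2\ge\delta^2|\omega-\omega'|_1/D$. Suppose also that each data law has Kullback–Leibler divergence at most $D\log2/32$ from one fixed law. Then the minimax regret is at least $c\delta^2$.

A *label generated from* $Z\in[-\frac12,\frac12]$ means $k$ independent signs with mean $Z$ if $k<\infty$, and $Z+N(0,1)$ if $k=\infty$. Target labels are always of the second kind. Under each reference law below, labels are independent of $x$ and are generated from a fixed centered variable $Z'$.

**Lemma 5.** *Let $Z,Z'\in[-\frac12,\frac12]$ with $\mathbb EZ'=0$. If $|\mathbb EZ^j-\mathbb EZ'^j|\le C^j\eta$ for all integers $1\le j\le k$, then the divergence of the first label law from the second is $O(\eta^2)$.*

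*Proof.* We bound the $\chi^2$ divergence. For finite $k$, the label probabilities $2^{-k}\mathbb E\prod_i(1+y_iZ)$ are affine in the first $k$ moments, and the reference probabilities are at least $4^{-k}$.

For $k=\infty$, the density relative to $N(0,1)$ is $\mathbb Ee^{yZ-Z^2/2}=\sum_j\mathbb E[Z^j]\mathrm{He}_j(y)/j!$. For $Z'$ this is at least $e^{-1/8}$, by Jensen's inequality. Hermite orthogonality gives $\chi^2\le e^{1/8}\eta^2\sum_jC^{2j}/j!$. $\square$

Below, $c$ denotes a sufficiently small constant. When we set $h=cs^j$, we mean this on $|s|\le1$, with a smooth cutoff outside.

#### Step 1: the residual function

Let $w^{2\beta}=\phi^Q_{\beta,d}(n_Q)$ and $\bar w=\max\{w,\sigma_Q\}$. Then $n_Qw^{2\beta}=\bar w^{-r}w^{-d}$. For a large constant $A$, place $D\asymp\bar w^{-r}w^{-d}$ disjoint boxes, with $D\ge32$, in a fixed bounded set. Their sides are $A\bar w$ in $f$ and $w$ in $u_J$. On box $v$, put a rescaled smooth bump $\chi_v\in[0,1]$ that equals one on the central half.

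Take $g=0$ and $h_\omega=a\sum_v\omega_v\chi_v$, with $a=cw^\beta$. If $(z,x_J)$ lies in the central quarter of box $v$, then $(f,u_J)$ lies in its central half with conditional probability at least $3/4$. There $|m_\omega-a\omega_v|\le a/4$, so we may take $\delta\asymp a$. With $Z'=0$, the total divergence is $O(n_Qa^2)=O(c^2D)$. The regret is therefore $\gtrsim\phi^Q_{\beta,d}(n_Q)$.

#### Step 2: the first source phase

Use the same construction for $g$, with $(\alpha,0,n_P+n_Q)$ in place of $(\beta,d,n_Q)$, and take $h=cs$. This gives the lower bound

$$
\phi^Q_{\alpha,0}(n_P+n_Q)\gtrsim\min\{\phi^Q_{\alpha,0}(n_Q),\phi^P_{\alpha,0}(n_P)\}.
$$

If $n_P\le n_0$ or $\theta=1$, then $\phi^P_{\alpha,0}(n_P)=S(n_P)$.

#### Step 3: a family of phases

The remaining constructions encode $\omega$ in the phase of an oscillation. Encoding it in the amplitude would expose it through the second conditional moment.

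Let $\sigma_Q\le w\le1$, $N=\lceil32/w\rceil$ and $D=N^r$. For $v\in\{1,\dots,N\}^r$, put $t_v=A^2wv$. These centers lie in a fixed bounded set. Define the entire function

$$
\psi_\omega(\zeta)=\pi\sum_v\omega_v\exp\Big\{-\sum_{l=1}^r\frac{(\zeta_l-t_{v,l})^2}{(Aw)^2}\Big\},\qquad\zeta\in\mathbb C^r.
$$

In units of $Aw$, the centers have spacing $A$. For large $A$, it follows that $|\psi_\omega|\le2\pi$ on the strip $|\operatorname{Im}\zeta|\le w$. Cauchy's estimates give $|D^j\psi_\omega|\lesssim w^{-j}$ on $\mathbb R^r$.

On the part of the strip where $|\operatorname{Re}\zeta-t_v|\le\sqrt A\,w$, we have $\psi_\omega(\zeta)\to\pi\omega_v$ uniformly as $A\to\infty$. Since $\sigma_Q\le w$, we can fix $A$ so that

$$
\big|\mathbb E\,e^{i\psi_\omega(z+\sigma_Q\xi+ite_1)}-(-1)^{\omega_v}\big|\le\tfrac1{20}\qquad\text{if }|z-t_v|\le w,\ 0\le t\le w. \tag{10}
$$

Let $M\ge1/w$, and let $\ell\ge1$ and $b$ be integers. Shift the first coordinate of the Gaussian integral by $it$, with $0\le t\le w$. Cauchy's theorem gives

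$$
K_*\big[e^{i\ell Mf_1+ib\psi_\omega}\big]=e^{i\ell Mz_1-\ell Mt+t^2/(2\sigma_*^2)}\;\mathbb E\Big[e^{i(\ell M\sigma_*-t/\sigma_*)\xi_1}\,e^{ib\psi_\omega(z+\sigma_*\xi+ite_1)}\Big]. \tag{11}
$$

Negative $\ell$ are handled by conjugation. Hence, for every $\ell\ne0$ and every $x$,

$$
\big|K_*[e^{i\ell Mf_1+ib\psi_\omega}]\big|\le e^{2\pi|b|}\kappa_*,\qquad\kappa_*:=\min_{0\le t\le w}e^{-Mt+t^2/(2\sigma_*^2)}. \tag{12}
$$

If $\sigma_*^2M\le w$, then $\kappa_*=e^{-\sigma_*^2M^2/2}$.

#### Step 4: the exponent $\theta$

Assume $n_P>n_0$ and $\theta<1$, so that $\sigma_Q<\sigma_P$. Suppose $\sigma_Q^2M\le w$, and take

$$
g_\omega=a\cos(Mf_1+\psi_\omega),\qquad h=cs,\qquad a\le cM^{-\alpha}.
$$

Then $g_\omega\in\mathcal C^\alpha$. Expand $g_\omega^j$ in the harmonics $e^{i\ell(Mf_1+\psi_\omega)}$. The constant term is $\mathbb E(a\cos U)^j$, with $U$ a uniform angle. By (12), the other terms contribute at most $a^je^{2\pi j}\kappa_*$ after blurring. Apply Lemma 5 with $Z'=a\cos U$ in the source and $Z'=ca\cos U$ in the target. The total divergence is

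$$
O\big(a^2(n_P\kappa_P^2+n_Q\kappa_Q^2)\big).
$$

Now use (11) with $\ell=b=1$ and $t=\sigma_Q^2M$, followed by (10). If $\omega_v\ne\omega_v'$ and $|z-t_v|\le w$, then

$$
|m_\omega-m_{\omega'}|\ge ca\kappa_Q\big(2|\cos Mz_1|-\tfrac1{10}\big).
$$

Because $Mw\ge1$, we have $|\cos Mz_1|\ge1/4$ on a fixed fraction of this ball. So we may take $\delta\asymp a\kappa_Q$. With the largest admissible $a$, the testing principle gives regret at least a constant times

$$
\min\Big\{\kappa_Q^2M^{-2\alpha},\ \frac{\kappa_Q^2w^{-r}}{n_P\kappa_P^2},\ \frac{w^{-r}}{n_Q}\Big\}. \tag{13}
$$

*Case 1: $\sigma_P\le\Lambda\sigma_Q$.* Take $w=\sqrt\Lambda\,\sigma_P$ and $M^2=\rho_P\{1+\log(n_P/n_0)\}$. Then $Mw\ge1$ and $\sigma_Q^2M\le\sigma_P^2M\le w\le1$. Also $\kappa_P^2=n_0/(en_P)$ and $\kappa_Q=\kappa_P^\theta$. The first two entries of (13) are $\gtrapprox S(n_P)$. The third is $\gtrapprox\rho_Q^{r/2}/n_Q\ge\phi^Q_{\alpha,0}(n_Q)$.

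*Case 2: $\sigma_P>\Lambda\sigma_Q$.* Let $w$ be the point of $[\Lambda\sigma_Q,\sigma_P]$ nearest to $n_Q^{-1/(2\alpha+r)}$, and let $M=\Lambda/w$. Then $\sigma_Q^2M\le w$, $\kappa_Q\ge e^{-1/2}$ and $\kappa_P\le e^{1/2-\Lambda}$. So (13) is $\gtrapprox\min\{w^{2\alpha},w^{-r}/n_Q\}$. At the upper endpoint this equals $\rho_P^{-\alpha}\ge S(n_P)$. In the interior it equals $n_Q^{-2\alpha/(2\alpha+r)}$. At the lower endpoint it is $\approx\rho_Q^{r/2}/n_Q$.

Together with Step 2, this proves the lower bound $\min\{\phi^Q_{\alpha,0}(n_Q),S(n_P)\}$ in every case, up to logarithms.

#### Step 5: the plateau

Let $k<\infty$. Take $w=\sigma_Q$ and $M=C_2\Lambda/w$, with $C_2$ a large constant. Choosing $t=w$ in (12) gives $\kappa_P,\kappa_Q\le e^{c_0/2-C_2\Lambda}$. Set

$$
g_\omega=a\big[\cos(Mf_1)+\cos(kMf_1+\psi_\omega)\big],\qquad h=cs^{k+1},\qquad a\le cM^{-\alpha}.
$$

Again $g_\omega\in\mathcal C^\alpha$. The power $g_\omega^j$ is a combination of the functions

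$$
e^{i(\ell+bk)Mf_1+ib\psi_\omega},\qquad|\ell|+|b|\le j,
$$

with coefficients of total absolute value $(2a)^j$. By (12), every term with $\ell+bk\ne0$ is $O(e^{-C_2\Lambda})$ after blurring. A nonzero pair with $\ell+bk=0$ has $|\ell|+|b|\ge k+1$.

For $j\le k$, therefore, only $(\ell,b)=(0,0)$ survives. Its coefficient is the $j$th moment of $Z'=a(\cos U+\cos U')$, with independent uniform angles $U,U'$. By Lemma 5, the whole source sample contributes divergence $O(n_Pe^{-2C_2\Lambda})$. This is as small as we wish when $C_2$ is large.

For $j=k+1$, the pairs $(-k,1)$ and $(k,-1)$ also survive. Each has coefficient $(k+1)(a/2)^{k+1}$. Hence

$$
m_\omega=ca^{k+1}\Big[\gamma_k+(k+1)2^{-k}K_Q[\cos\psi_\omega]+O(e^{-C_2\Lambda})\Big],
$$

where $\gamma_k$ does not depend on $\omega$. By (10) with $t=0$, we may take $\delta\asymp a^{k+1}$. With $Z'=0$, the target sample contributes divergence $O(n_Qa^{2(k+1)})$. The testing principle gives regret at least a constant times

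$$
\min\{M^{-2(k+1)\alpha},\,w^{-r}/n_Q\}\gtrapprox\min\{\rho_Q^{-(k+1)\alpha},\,\rho_Q^{r/2}/n_Q\}. \tag{14}
$$

Finally, $\min\{a,b+b'\}\le\min\{a,b\}+\min\{a,b'\}$ for nonnegative numbers. Combining Steps 1–5 proves Theorem 4. $\square$

**Remark 1 (Bounded covariates).** Theorem 4 also holds with independent centered coordinates of $(f,u)$ in $[-1,1]$, as in the lower bound of CFGY. Condition each Gaussian coordinate to lie in $[-R,R]$, and divide by $R$. Apart from the rescaling, this changes the law of the labeled samples and a test point by at most $e^{-2\Lambda}$ in total variation. By (2), the expected regret of a predictor clipped to $[-1,1]$ changes by $O(e^{-2\Lambda})$. Dividing the amplitudes by $R^{\max\{\alpha,\beta\}}$ restores the smoothness constraints and costs only a power of $\Lambda$.

### B.5 Proofs of the corollaries

**Corollary 1.** Lipschitz continuity and (5) give $\mathcal E(m^\star)\lesssim\rho_Q^{-1}$. For $h=c\sin f_1$, identity (15) below gives $\mathcal E(m^\star)\ge\rho_Q^{-1}\operatorname{Var}(h)$. By (2) and Theorems 3 and 4, the minimax risk is $\approx\rho_Q^{-1}+\mathfrak R_k$.

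It remains to simplify. The plateau is at most $\rho_Q^{-1}$. Each $\phi^Q_{\tau,d'}$ differs from its first entry only when both are at most $\rho_Q^{-1}$. Moreover,

$$
S(n_P)+\rho_Q^{-1}\approx n_P^{-2\alpha/(2\alpha+r)}+\rho_P^{-\alpha}+\rho_Q^{-1}.
$$

This is immediate for $n_P\le n_0$. For $n_P>n_0$, either $\theta\le1/\Lambda$ and $S(n_P)\asymp\rho_P^{-\alpha}$, or $\theta>1/\Lambda$ and $\rho_P^{-\alpha}\le\Lambda/\rho_Q$. Substituting in (4) gives the result. $\square$

**Corollary 2.** Use Step 5 with $k=1$, and take $C_2$ large enough that $|K_Pg_\omega|\le e^{-A_0\Lambda}$. Then $\hat s=0$ is admissible for every $\omega$, and (14) applies. $\square$

## C Proofs of auxiliary results

### C.1 Proof of Lemma 1

Drop the domain index, and put $\Gamma=I+BB^\top$ and $\eta=\sqrt{\Lambda/n}$. Koltchinskii and Lounici (2017) show that, for $N$ centered Gaussian observations and $t\ge1$, with probability at least $1-e^{-t}$,

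$$
\|\hat\Gamma-\Gamma\|_{\rm op}\lesssim\|\Gamma\|_{\rm op}(\sqrt q+q),\qquad q=\frac{\operatorname{tr}\Gamma/\|\Gamma\|_{\rm op}+t}{N}.
$$

Here $\|\Gamma\|_{\rm op}\asymp\rho$ and $\operatorname{tr}\Gamma\lesssim p$. Taking $t=\Lambda$ gives

$$
\|\hat B\hat B^\top-BB^\top\|_{\rm op}\le2\|\hat\Gamma-\Gamma\|_{\rm op}\lesssim\rho\eta.
$$

Lemma 5.4 of Tu et al. (2016) states that

$$
\min_{O}\|\hat B-BO\|_F^2\le\frac{\|\hat B\hat B^\top-BB^\top\|_F^2}{2(\sqrt2-1)\lambda_{\min}(B^\top B)}.
$$

The right side is $O(\rho\eta^2)$, since the matrix in the numerator has rank at most $2r$. Replace $(B,f)$ by $(BO,O^\top f)$ for the minimizing $O$. Then $\|\hat\Sigma^{-1}-\Sigma^{-1}\|_{\rm op}\lesssim\rho\eta$. As $\eta$ is small, the eigenvalues of $\hat\Sigma$ are of order $1/\rho$, and

$$
\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_{\rm op}+\|\hat\Sigma\hat B^\top-\Sigma B^\top\|_{\rm op}\lesssim\eta/\sqrt\rho.
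$$

It follows that $\mathbb E|\hat z-z|^2\lesssim\eta^2$. Couple the two blurs through the same $\xi$ and use the Lipschitz property. $\square$

### C.2 Proof of Lemma 2

If a uniformly bounded class lies within $\varepsilon/4$ of a linear space of dimension $D$, a volume argument bounds its $\varepsilon$-entropy by $CD\log(2/\varepsilon)$.

**(a)** For bounded $F$ and a unit vector $v$, differentiating the Gaussian density gives

$$
\big|\partial_v^q\,\mathbb EF(z+\hat\Sigma^{1/2}\xi)\big|\le\|F\|_\infty(C\rho)^{q/2}\sqrt{q!}.
$$

On a cube of side $c\rho^{-1/2}$, the Taylor polynomial of degree $q$ therefore has error $O(2^{-q})$. Partition the ball into boxes with this side in $z$ and side $c\varepsilon^{1/\tau}$ in $t$. On each box, expand first in $t$, to degree $\lceil\tau\rceil-1$. The coefficients are blurs of bounded functions, so we may expand them in $z$ to degree $C\Lambda$. The resulting space has dimension $\lessapprox\rho^{r/2}\varepsilon^{-d'/\tau}$.

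**(b)** By the Gaussian tail bound, it suffices to cover the unblurred functions on the ball of radius $2R$. By Lipschitz continuity, we may restrict $O$ to a $c\varepsilon$-net, at entropy cost $O(\Lambda)$. Fix $O$, and partition the ball into cubes of side $c\varepsilon^{1/\tau}$ in $(f,t)$. On each cube, $g'(Of)$ varies by $O(c\varepsilon^{1/\tau})$. Hence $h'$ is within $\varepsilon/8$ of a polynomial of degree less than $\tau$ in $(f,t,g'(Of))$. The total dimension is $\lessapprox\varepsilon^{-(r+d')/\tau}$. $\square$

### C.3 Proof of Lemma 3

The variable $|T-m(x)|^2-|T-\bar T(x)|^2$ has mean $\|m-\bar T\|^2$. It is $O(b^2)$, and its variance is $O(b^2\|m-\bar T\|^2)$. By Bernstein's inequality and a union bound, for every $m\in\mathcal N$ its empirical mean is within

$$
\tfrac12\|m-\bar T\|^2+Cb^2(\log|\mathcal N|+\Lambda)/n
$$

of its expectation, with the stated probability. Compare the empirical minimizer with the population minimizer. $\square$

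### C.4 Proof of Lemma 4

**(a)** Rotate coordinates so that $\Sigma_*=\operatorname{diag}(s_1,\dots,s_r)$, where each $s_l\le1/2$. Write $f_l=\sqrt{1-s_l}\,\zeta_l+\sqrt{s_l}\,\xi_l$, with $\zeta$ and $\xi$ independent standard normal vectors. Expand $G=\sum_\nu G_\nu H_\nu$ in orthonormal Hermite polynomials. The addition formula is

$$
H_\nu(f)=\sum_{b\le\nu}\sqrt{w_{\nu b}}\,H_{\nu-b}(\zeta)H_b(\xi),\qquad w_{\nu b}=\prod_l\binom{\nu_l}{b_l}s_l^{b_l}(1-s_l)^{\nu_l-b_l}.
$$

With $\lambda_\nu=\prod_l(1-s_l)^{\nu_l}$, orthogonality gives

$$
\|K_*G\|^2=\sum_\nu\lambda_\nu G_\nu^2,\qquad\|M_*G\|^2=\sum_\nu G_\nu^2\sum_{|b|\le b_0}w_{\nu b}. \tag{15}
$$

Since $\nu_ls_l\le\log(1/\lambda_\nu)$, we have $w_{\nu b}\le\lambda_\nu\{2\log(1/\lambda_\nu)\}^{|b|}$. If $\lambda_\nu\ge e^{-2\Lambda}$, this is at most $(4\Lambda)^{b_0}\lambda_\nu$. Otherwise it is at most $C\sqrt{\lambda_\nu}\le Ce^{-\Lambda}$. Substituting in (15) proves (a).

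**(b)** Let $\pi$ be the Taylor polynomial of $G$ at $z$, so that $|G(f)-\pi(f)|\lesssim|f-z|^\alpha$. The projection defining $M_*$ fixes $\pi$. Hence

$$
\mathbb E[\pi(f)^2\mid x]^{1/2}\le M_*G(x)+C\sigma_*^\alpha.
$$

All Gaussian $L^q$ norms are equivalent on polynomials of bounded degree in $\xi$. Adding back the remainder proves (b).

**(c)** Let $a_q=\sum_{|\nu|=q}G_\nu^2$, which does not depend on the choice of orthonormal coordinates. By (15) and Assumption 1,

$$
\|K_PG\|^2\ge\sum_q(1-1/\rho_P)^qa_q,\qquad\|K_QG\|^2\le\sum_q(1-1/\rho_Q)^qa_q .
$$

We have $0<\theta'\le(\rho_P-1)/\rho_Q$ and $(1-1/\rho_P)^{\rho_P-1}\ge e^{-1}$. Therefore

$$
(1-1/\rho_P)^{\theta'}\ge e^{-1/\rho_Q}\ge1-1/\rho_Q.
$$

Hölder's inequality now gives $\|K_QG\|^2\le\|G\|^{2(1-\theta')}\|K_PG\|^{2\theta'}$. $\square$
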